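\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TG}{T_{\rm G}}
\newcommand{\TU}{T_{\rm U}}
\newcommand{\TC}{T_{\rm C}}

\title{One Martingale or Three?\\ A Short Proof of Gaussian Dominance for Averaged SGD\\ under Heavy-Tailed Noise}
\author{Claude}
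\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged SGD can have deviations of Gaussian order even when the gradient noise has only a finite $p$-th moment, $p>2$. Suvorikova et al.\ recently identified accuracies and confidence levels at which this happens without clipping. Their bound for projected convex SGD controls three martingales, imports the Fuk--Nagaev inequality, and treats $p\le4$ and $p>4$ separately. We give a self-contained proof with one scalar martingale and no case distinction in $p$. The observation behind it is that the squared distance to a minimizer, capped at the known bound on the iterates, is Lipschitz, so its one-step fluctuation is at most linear in the noise. The resulting bound has explicit constants and no squared-gradient remainder. The same argument covers clipped SGD, and the accuracy--confidence comparison follows without conditions for absorbing remainders.
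\end{abstract}

\section{Introduction}

Rare large gradients are a standard reason to clip the updates of stochastic gradient descent (SGD). Whether an averaged run needs this safeguard depends on how much such gradients contribute to its error at the required confidence. Suvorikova et al.~\cite{S} answer this question under a conditional noise moment of order $p>2$. After $N$ steps and at confidence $1-\delta$, their bound for unclipped projected SGD contains a Gaussian term of order $\sqrt{\log(4/\delta)/N}$, a correction of order $\delta^{-1/p}N^{-(1-1/p)}$, and a remainder involving $\delta^{-2/p}$ \cite[Theorem~3.1]{S}. Comparing the first two gives their criterion for Gaussian dominance \cite[Proposition~5.1]{S}. We reprove this theorem and this criterion under the same hypotheses.

Most of the work in the original proof concerns the remainder. Expanding the squared distance to a minimizer along a trajectory produces a linear noise term, a signal--noise cross term, and the squared noise. Each is given its own concentration event. The squared noise has only $p/2$ moments, so it calls for the von Bahr--Esseen inequality when $p\le4$ and for another application of the Fuk--Nagaev inequality when $p>4$.

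These steps can be avoided by centering before expanding. The theorem assumes that the iterates stay within distance $D$ of a minimizer, so capping the squared distance at $D^2$ does not change its values along the run. We split its next value into a conditional mean and a fluctuation. The square is expanded only inside the conditional mean, where a second moment suffices. The fluctuation is controlled by the Lipschitz constant of the capped function, and therefore retains all $p$ moments.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A one-martingale proof.} Theorem~\ref{thm:U} contains \cite[Theorem~3.1]{S}. It follows from a one-step inequality and one scalar tail bound. Both are proved here, and no concentration result beyond Markov's inequality is assumed.
\item \textbf{A comparison without remainders.} The squared-gradient remainders disappear from the unclipped and clipped bounds, together with the restrictions on $N$ used to absorb them.
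\item \textbf{Further uses of the scalar bound.} A few additional lines give the vector deviation inequality and the quadratic case of the dominance criterion. For bounded iterates, we also obtain logarithmic confidence dependence without clipping at $p=2$.
\end{itemize}

\paragraph{Related work.}
Bounds that combine a Gaussian term with a faster-decaying polynomial term appear in \cite{LZW} for linear regression and in \cite{EP} for mirror descent with $p>4$. The latter needs no diameter bound. Like \cite{S} and the nonconvex analysis of \cite{Wu}, it concentrates the squared noise separately. Closest in spirit to our argument is Liu~\cite{Liu}, who uses a bounded domain to lower the power of the noise in the one-step inequality and obtains guarantees in expectation for $p\le2$. Fatkhullin et al.~\cite{FHL} modify the potential for a similar purpose. Our estimate of the conditional mean is the classical one \cite{NJLS}.

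Dominating the martingale increments of a Lipschitz function by the underlying noise goes back to Yurinskii~\cite{Yur}; see \cite{DF,FAD} for iterated random functions and stochastic approximation. The tail inequalities we use are known. Truncation followed by an exponential moment bound is the method of Fuk and Nagaev~\cite{FN}, and the bounded case is due to Freedman~\cite{Fre}. Sharper constants are obtained in \cite{Rio} for real martingales and in \cite{Pin,MF} for smooth Banach spaces, and a different reduction from vectors to scalars appears in \cite{CM}. We give up these constants in exchange for a short calculation.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and states the tail bound. Section~\ref{sec:opt} contains the optimization guarantees, from which Section~\ref{sec:when} reads off the dominance criterion. All proofs are in the appendices.

\section{Setting and Concentration Tools}\label{sec:model}

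Let $F$ be convex with a minimizer $x^\star$ over a closed convex set $\cX\subseteq\R^d$, and put $F^\star=F(x^\star)$. From a fixed $x_1\in\cX$ and with a stepsize $\eta>0$, run
\begin{equation}\label{eq:sgd}
x_{k+1}=\Pi_\cX(x_k-\eta h_k),\qquad k=1,\dots,N,
\end{equation}
where $\Pi_\cX$ is the Euclidean projection. Set $\bar x_N=N^{-1}\sum_{k=1}^Nx_k$ and $R_0=\norm{x_1-x^\star}$.

The direction $h_k$ is built from a stochastic subgradient $g_k=s_k+\zeta_k$ with $s_k\in\partial F(x_k)$. For a filtration $(\cF_k)$, the vector $g_k$ is $\cF_k$-measurable, while $x_k$ and $s_k$ are predictable, that is, $\cF_{k-1}$-measurable. Write $\E_{k-1}=\E[\,\cdot\mid\cF_{k-1}]$. Throughout,
\[
p\ge2,\qquad \delta\in(0,1),\qquad \ell=\log(4/\delta)>1.
\]
The following hypotheses are those of \cite{S}. They hold almost surely for all $k\le N$, with deterministic constants.

\begin{assumption}[noise]\label{ass:noise}
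$\E_{k-1}\zeta_k=0$, $\ \E_{k-1}\norm{\zeta_k}^2\le\sigma_2^2$, and $\E_{k-1}\norm{\zeta_k}^p\le\sigma_p^p$.
\end{assumption}

\begin{assumption}[iterates and gradients]\label{ass:bounded}
$\norm{x_k-x^\star}\le D$ and $\E_{k-1}\norm{g_k}^2\le G_2^2$.
\end{assumption}

\subsection{Directions and deviation scales}

Let $\clip_\lambda$ be the projection onto the ball of radius $\lambda$ about the origin. Following \cite{S}, we distinguish unclipped SGD (U), whole-gradient clipping (WG), and noise-centered clipping (NC):
\[
h_k^{\rm U}=g_k,\qquad h_k^{\rm WG}=\clip_\lambda(g_k),\qquad h_k^{\rm NC}=s_k+\clip_\lambda(\zeta_k).
\]
For WG, assume in addition that $\E_{k-1}\norm{g_k}^p\le G_p^p$, and put $M_p=G_p$. For NC, put $M_p=\sigma_p$. The Gaussian scale and the unclipped and clipped correction scales are
\begin{equation}\label{eq:scales}
\TG=\sigma_2\sqrt{\frac{\ell}{N}},\qquad
\TU=\frac{\sigma_p}{\delta^{1/p}N^{1-1/p}},\qquad
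\TC=M_p\Bigl(\frac{\ell}{N}\Bigr)^{1-1/p}.
\end{equation}

\subsection{One scalar tail bound}

\begin{lemma}[scalar deviations]\label{lem:tail}
Let $U_1,\dots,U_N$ be real adapted random variables with $\sum_k\E_{k-1}U_k^2\le v^2$ almost surely, and let $Z=\sum_k(U_k-\E_{k-1}U_k)$. Here $v,a,B\ge0$ are constants.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\sum_k\E_{k-1}|U_k|^p\le a^p$ almost surely, then, with probability at least $1-\delta$,
\[
Z\le2v\sqrt\ell+4(p+1)\,a\,\delta^{-1/p}.
\]
\item If $|U_k|\le B$ almost surely for all $k$, then $Z\le2v\sqrt\ell+2B\ell$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

The main theorem uses part~(i) only. For vector averages and quadratics, we apply the lemma to a smoothed norm.

\begin{corollary}[vector deviations]\label{cor:vector}
Let $z_1,\dots,z_N$ be martingale differences in $\R^d$. If the variables $\norm{z_k}$ satisfy the hypotheses on $U_k$ in either part of Lemma~\ref{lem:tail}, then its conclusion holds for $\norm{\sum_kz_k}$ in place of $Z$, with $4v\sqrt\ell$ in place of $2v\sqrt\ell$.
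\end{corollary}

In particular, Assumption~\ref{ass:noise} gives $\norm{N^{-1}\sum_k\zeta_k}\le4\TG+4(p+1)\TU$ with probability at least $1-\delta$. This is the bound on unclipped averages in \cite[Section~2.2]{S}.

\section{Finite-Sample Guarantees}\label{sec:opt}

Our potential is the capped squared distance
\begin{equation}\label{eq:V}
V(x)=\frac{\min\{\norm{x-x^\star},D\}^2}{2\eta},\qquad x\in\R^d.
\end{equation}
Since $r\mapsto\min\{r,D\}^2$ is $2D$-Lipschitz on $[0,\infty)$, the function $V$ is $(D/\eta)$-Lipschitz. Let $h_k^0$ be the direction that would be used if $\zeta_k$ were zero: $s_k$ for U and NC, and $\clip_\lambda(s_k)$ for WG. The effect of the noise on the potential is
\begin{equation}\label{eq:U}
U_k=V(x_k-\eta h_k)-V(x_k-\eta h_k^0),\qquad
|U_k|\le D\norm{h_k-h_k^0}\le D\norm{\zeta_k},
\end{equation}
where the last step uses that projections are nonexpansive. With the bias $b_k=\E_{k-1}h_k-s_k$, all three methods satisfy
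\begin{equation}\label{eq:master}
F(\bar x_N)-F^\star\le\frac{R_0^2}{2\eta N}
+\frac1N\sum_{k=1}^N\Bigl(\frac\eta2\E_{k-1}\norm{h_k}^2+D\norm{b_k}\Bigr)
+\frac1N\sum_{k=1}^N(U_k-\E_{k-1}U_k);
\end{equation}
see Appendix~\ref{app:master}. The squared direction appears only through its conditional mean. Only the last sum needs a tail bound, and by \eqref{eq:U} Lemma~\ref{lem:tail} applies to it directly.

\begin{theorem}[unclipped SGD]\label{thm:U}
Under Assumptions~\ref{ass:noise} and~\ref{ass:bounded}, run \eqref{eq:sgd} with $h_k=g_k$ and $\eta=R_0/(G_2\sqrt N)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
F(\bar x_N)-F^\star\le\frac{R_0G_2}{\sqrt N}+2D\sigma_2\sqrt{\frac\ell N}
+\frac{4(p+1)D\sigma_p}{\delta^{1/p}N^{1-1/p}}.
\end{equation}
For any other $\eta>0$, the same holds with $R_0^2/(2\eta N)+\eta G_2^2/2$ as the first term.
\end{theorem}

Theorem~3.1 of \cite{S} has the same three terms for $p>2$, with an absolute constant in the second and a $p$-dependent constant in the third. It also has the nonnegative fourth term
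\[
\frac{R_0\sigma_p^2}{2G_2\sqrt N}
\Bigl(C_p\,\delta^{-2/p}N^{-(1-2/p)}+C\,\mathbf 1_{\{p>4\}}\sqrt{\ell/N}\Bigr).
\]
It therefore follows from \eqref{eq:main} for every $N$, $\delta$, and $p>2$.

\begin{theorem}[clipped SGD]\label{thm:C}
Under Assumptions~\ref{ass:noise} and~\ref{ass:bounded}, run WG or NC with $\eta=R_0/(G_2\sqrt N)$ and $\lambda=cM_p(N/\ell)^{1/p}$, where $c,M_p>0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:clipped}
F(\bar x_N)-F^\star\le\frac{R_0G_2}{\sqrt N}+2D\TG+(4c+2c^{1-p})D\TC.
\end{equation}
\end{theorem}

The WG case is \cite[Theorem~3.2]{S} without its last term.

\subsection{The second-moment case}

Both theorems include $p=2$. The cap also gives $|U_k|\le D^2/(2\eta)$, so Lemma~\ref{lem:tail}(ii) applies even without clipping. With $p=2$ and $\eta=(D/G_2)\sqrt{\ell/N}$, unclipped SGD satisfies
\begin{equation}\label{eq:p2}
F(\bar x_N)-F^\star\le2D(G_2+\sigma_2)\sqrt{\ell/N}
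\end{equation}
with probability at least $1-\delta$. This bound relies on conditional moment bounds, and its confidence dependence is logarithmic when $D$ is fixed, as on a bounded feasible set. The polynomial lower bound of \cite[Corollary~A.7]{S} concerns an unprojected recursion for which $D$ grows with $N/\delta$.

\subsection{Sample requirements}

Write $\lesssim_p$ for an inequality up to a factor depending only on $p$, and let $N_0=1+(R_0G_2/\eps)^2+(D\sigma_2/\eps)^2\ell$. Take $c=1$ and make each term of \eqref{eq:main} or \eqref{eq:clipped} at most $\eps/3$. Accuracy $\eps$ is then reached with budgets
\[
N_{\rm U}\lesssim_pN_0+\Bigl(\frac{D\sigma_p}{\eps}\Bigr)^{p/(p-1)}\delta^{-1/(p-1)},\qquad
N_{\rm C}\lesssim_pN_0+\Bigl(\frac{DM_p}{\eps}\Bigr)^{p/(p-1)}\ell.
\]
In \cite[Section~3.2]{S}, these budgets are subject to further lower bounds on $N$ that absorb the remainders. Those conditions can be dropped.

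\subsection{Strongly convex quadratics}

The dominance criterion of \cite{S} also refers to unconstrained quadratics. The relevant estimate, the U and NC cases of \cite[Lemma~C.6]{S}, follows from Corollary~\ref{cor:vector} and does not need Assumption~\ref{ass:bounded}.

\begin{proposition}[one epoch]\label{prop:quad}
Let $\cX=\R^d$ and $F(x)=F^\star+\frac12\norm{H^{1/2}(x-x^\star)}^2$, where $H$ is symmetric and $0\prec\mu I\preceq H\preceq LI$. Suppose that Assumption~\ref{ass:noise} holds and $F(x_1)-F^\star\le\Delta$. Run unclipped SGD with $\eta=1/(2L)$, and let $x^+$ be the average of $x_{k+1}$ over $N/2<k\le N$. With probability at least $1-\delta$,
\[
F(x^+)-F^\star\le2\Delta e^{-\mu N/(2L)}+\frac{64}{\mu}\bigl(\TG+(p+1)\TU\bigr)^2.
\]
For NC with $\lambda=\sigma_p(N/\ell)^{1/p}>0$, the same holds with $2\TC$ in place of $(p+1)\TU$.
\end{proposition}

\section{When Does the Gaussian Term Dominate?}\label{sec:when}

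In both settings, the stochastic error is expressed entirely through the scales \eqref{eq:scales}. For $\sigma_2>0$ and a target error $\eps$, put $\rho=\eps/(D\sigma_2)$ in the convex case and $\rho=\sqrt{\mu\eps}/\sigma_2$ in the quadratic case. The Gaussian contribution, $D\TG$ or $\TG^2/\mu$, is of order $\eps$ when $N\asymp\rho^{-2}\ell$.

\begin{proposition}[{the criterion of \cite[Proposition~5.1]{S}}]\label{prop:dominance}
Let $p>2$ and $N\asymp\rho^{-2}\ell$. Then
\begin{align*}
\TU\lesssim_p\TG&\quad\Longleftrightarrow\quad(\sigma_p/\sigma_2)^p\rho^{p-2}\lesssim_p\delta\ell^{p-1},\\
\TC\lesssim_p\TG&\quad\Longleftrightarrow\quad(M_p/\sigma_2)^p\rho^{p-2}\lesssim_p1.
\end{align*}
\end{proposition}

Under the first condition, Theorem~\ref{thm:U} bounds the whole error of unclipped SGD by $R_0G_2/\sqrt N+C_p\eps$. The clipped bound \eqref{eq:clipped} is then of no smaller order.

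\section{Conclusion}

Gaussian dominance for averaged SGD with bounded iterates follows from the usual one-step estimate in expectation and the concentration of one Lipschitz fluctuation. Squared gradients need no tail estimate, so neither the transition at $p=4$ nor the $\delta^{-2/p}$ remainder arises. The lower constructions, restart schedules, difference clipping, and asymptotic results of \cite{S} are separate from this argument and have not been revisited.

\appendix
\section*{Guide to the Appendices}

The entire proof of Theorem~\ref{thm:U} consists of \eqref{eq:U} and Appendices~\ref{app:tail}, \ref{app:master}, and~\ref{app:U}.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Appendix & Contents\\
\midrule
\ref{app:conc} & The scalar bound, its vector form, and the dominance criterion.\\
\ref{app:convex} & The one-step inequality and the convex guarantees.\\
\ref{app:quad} & One epoch on a quadratic.\\
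\bottomrule
\end{tabular}
\end{center}

\section{Concentration and the Dominance Criterion}\label{app:conc}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
We may assume $v,a,B>0$ whenever they occur, since otherwise $Z=0$. Put $d_k=U_k-\E_{k-1}U_k$. Then
\[
\E_{k-1}d_k=0,\qquad \E_{k-1}d_k^2\le\E_{k-1}U_k^2,\qquad \E_{k-1}|d_k|^p\le2^p\,\E_{k-1}|U_k|^p.
\]

(i) Let $y=2ae^{\ell/p}\le4a\delta^{-1/p}$, so that $\sum_k\E_{k-1}|d_k|^p\le y^pe^{-\ell}$. By Markov's inequality and a union bound, $Z$ equals $Z'=\sum_k\min\{d_k,y\}$ outside an event of probability at most $e^{-\ell}$.

For $t>0$ and every real $u$,
\begin{equation}\label{eq:exp}
e^{t\min\{u,y\}}\le1+tu+t^2u^2+e^{ty}|tu|^p.
\end{equation}
Indeed, if $tu\le1$, this follows from $e^{z}\le1+z+z^2$ for $z\le1$. If $tu>1$, all terms on the right are positive and the last one suffices. Hence
\[
\E_{k-1}e^{t\min\{d_k,y\}}\le1+q_k\le e^{q_k},\qquad
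q_k=t^2\,\E_{k-1}d_k^2+e^{ty}t^p\,\E_{k-1}|d_k|^p.
\]
The $q_k$ are predictable, so successive conditioning gives $\E\exp(tZ'-\sum_kq_k)\le1$.

Choose $t=\ell/\bigl(v\sqrt\ell+(p+1)y\bigr)$. Then $tv\le\sqrt\ell$ and $(p+1)ty\le\ell$. Since $ty\le e^{ty}$,
\[
\sum_kq_k\le t^2v^2+e^{ty}(ty)^pe^{-\ell}\le t^2v^2+e^{(p+1)ty-\ell}\le t^2v^2+1.
\]
Thus $\E e^{tZ'}\le e^{t^2v^2+1}$. By Markov's inequality, outside an event of probability at most $e^{1-\ell}$,
\[
Z'\le tv^2+\ell/t\le2v\sqrt\ell+(p+1)y.
\]
The two exceptional events have total probability at most $(1+e)\delta/4<\delta$.

(ii) Choose $t=\ell/(v\sqrt\ell+2B\ell)$. Then $td_k\le1$, so $\E_{k-1}e^{td_k}\le\exp(t^2\E_{k-1}d_k^2)$. As above, $\E e^{tZ}\le e^{t^2v^2}$, and $Z\le tv^2+\ell/t\le2v\sqrt\ell+2B\ell$ outside an event of probability at most $e^{-\ell}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:vector}}

\begin{proof}
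Assume $v>0$, the other case being trivial. Put $Y_k=(v^2+\norm{z_1+\dots+z_k}^2)^{1/2}$, with $Y_0=v$, and $U_k=Y_k-Y_{k-1}$. The triangle inequality in $\R^{d+1}$ gives $|U_k|\le\norm{z_k}$, so Lemma~\ref{lem:tail} applies to $(U_k)$. By Jensen's inequality, $\E_{k-1}z_k=0$, and $Y_{k-1}\ge v$,
\[
\E_{k-1}Y_k\le\bigl(Y_{k-1}^2+\E_{k-1}\norm{z_k}^2\bigr)^{1/2}\le Y_{k-1}+\frac{\E_{k-1}\norm{z_k}^2}{2v}.
\]
Hence $\sum_k\E_{k-1}U_k\le v/2$, and $\norm{\sum_kz_k}\le Y_N\le\frac32v+Z\le2v\sqrt\ell+Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dominance}}

\begin{proof}
As in \cite{S}, this is a substitution. If $N=\theta\rho^{-2}\ell$ with $\theta\asymp1$, then \eqref{eq:scales} gives
\[
\Bigl(\frac{\TU}{\TG}\Bigr)^p=\theta^{1-p/2}\,\frac{(\sigma_p/\sigma_2)^p\rho^{p-2}}{\delta\ell^{p-1}},\qquad
\Bigl(\frac{\TC}{\TG}\Bigr)^p=\theta^{1-p/2}\,(M_p/\sigma_2)^p\rho^{p-2}.\qedhere
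\]
\end{proof}

\section{Proofs of the Convex Guarantees}\label{app:convex}

\subsection{The one-step inequality}\label{app:master}

\begin{proof}[Proof of \eqref{eq:master}]
Put $Y_k=V(x_k-\eta h_k)$. Removing the cap can only increase $V$, and the cap is inactive at $x_k$. Therefore
\begin{align*}
\E_{k-1}Y_k&\le\frac{\E_{k-1}\norm{x_k-x^\star-\eta h_k}^2}{2\eta}
=V(x_k)-\ip{s_k+b_k}{x_k-x^\star}+\frac\eta2\E_{k-1}\norm{h_k}^2\\
&\le V(x_k)-\bigl(F(x_k)-F^\star\bigr)+D\norm{b_k}+\frac\eta2\E_{k-1}\norm{h_k}^2,
\end{align*}
where the last step uses $s_k\in\partial F(x_k)$. Projection onto $\cX$ does not increase the distance to $x^\star$, and $Y_k-U_k=V(x_k-\eta h_k^0)$ is predictable. Hence
\[
V(x_{k+1})\le Y_k=\E_{k-1}Y_k+(U_k-\E_{k-1}U_k).
\]
Combine the two displays and sum over $k$. The potential telescopes, with $V(x_1)=R_0^2/(2\eta)$ and $V(x_{N+1})\ge0$. Dividing by $N$ and using $F(\bar x_N)\le N^{-1}\sum_kF(x_k)$ gives \eqref{eq:master}.
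\end{proof}

\subsection{Proof of Theorem~\ref{thm:U}}\label{app:U}

\begin{proof}
Here $b_k=0$ and $\E_{k-1}\norm{h_k}^2\le G_2^2$. By \eqref{eq:U}, Lemma~\ref{lem:tail}(i) applies with $v=D\sigma_2\sqrt N$ and $a=D\sigma_pN^{1/p}$. So \eqref{eq:master} gives, with probability at least $1-\delta$,
\[
F(\bar x_N)-F^\star\le\frac{R_0^2}{2\eta N}+\frac{\eta G_2^2}{2}+2D\TG+4(p+1)D\TU.
\]
For $\eta=R_0/(G_2\sqrt N)$, the first two terms add up to $R_0G_2/\sqrt N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

\begin{proof}
We have $\norm{y-\clip_\lambda(y)}=(\norm y-\lambda)_+\le\norm y^p/\lambda^{p-1}$. Taking $y=g_k$ for WG and $y=\zeta_k$ for NC gives the standard bias estimate
\begin{equation}\label{eq:bias}
\norm{b_k}\le M_p^p/\lambda^{p-1}=c^{1-p}\TC.
\end{equation}
For WG, $\E_{k-1}\norm{h_k}^2\le G_2^2$. For NC, use $\norm{s_k}^2+\E_{k-1}\norm{\zeta_k}^2=\E_{k-1}\norm{g_k}^2\le G_2^2$ to obtain
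\[
\E_{k-1}\norm{h_k}^2\le\norm{s_k}^2+2\ip{s_k}{b_k}+\E_{k-1}\norm{\zeta_k}^2\le G_2^2+2G_2\norm{b_k}.
\]
Since $\eta G_2\le R_0\le D$, in both cases the first two terms of \eqref{eq:master} total at most $R_0G_2/\sqrt N+2c^{1-p}D\TC$.

In both cases $\norm{h_k-h_k^0}\le2\lambda$. By \eqref{eq:U}, Lemma~\ref{lem:tail}(ii) applies with $v=D\sigma_2\sqrt N$ and $B=2D\lambda$. With probability at least $1-\delta$, it bounds the last term of \eqref{eq:master} by $2D\TG+4D\lambda\ell/N=2D\TG+4cD\TC$.
\end{proof}

\subsection{Proof of the second-moment bound}

\begin{proof}[Proof of \eqref{eq:p2}]
Since $0\le V\le D^2/(2\eta)$, Lemma~\ref{lem:tail}(ii) applies with $v=D\sigma_2\sqrt N$ and $B=D^2/(2\eta)$. By \eqref{eq:master}, with probability at least $1-\delta$,
\[
F(\bar x_N)-F^\star\le\frac{R_0^2+2D^2\ell}{2\eta N}+\frac{\eta G_2^2}{2}+2D\TG.
\]
Use $R_0^2\le D^2\ell$ and substitute $\eta=(D/G_2)\sqrt{\ell/N}$.
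\end{proof}

\section{One Epoch on a Strongly Convex Quadratic}\label{app:quad}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
We unroll the recursion as in \cite[Lemma~C.2]{S}. Put $A=I-\eta H$, $u_k=h_k-s_k$, $K=\{k:N/2<k\le N\}$, and $n=|K|\ge N/2$. From $x_{k+1}-x^\star=A(x_k-x^\star)-\eta u_k$ we get $H^{1/2}(x^+-x^\star)=r-\sum_{i=1}^NW_iu_i$, where
\[
r=\frac1n\sum_{k\in K}A^kH^{1/2}(x_1-x^\star),\qquad
W_i=\frac\eta nH^{1/2}\sum_{k\in K,\ k\ge i}A^{k-i}.
\]
Since $0\preceq A\preceq e^{-\mu/(2L)}I$, we have $\norm r^2\le2\Delta e^{-\mu N/(2L)}$. Consequently,
\begin{equation}\label{eq:quad}
F(x^+)-F^\star\le2\Delta e^{-\mu N/(2L)}+\Bigl\lVert\sum_iW_iu_i\Bigr\rVert^2.
\end{equation}
All the matrices are functions of $H$, and $\eta\sum_{j\ge0}A^j=H^{-1}$. Thus $0\preceq W_i\preceq H^{-1/2}/n$, and $\norm{W_i}_{\rm op}\le w:=2/(N\sqrt\mu)$.

Without clipping, apply Corollary~\ref{cor:vector} to $z_i=W_i\zeta_i$, with $v=w\sigma_2\sqrt N$ and $a=w\sigma_pN^{1/p}$. With probability at least $1-\delta$, the norm in \eqref{eq:quad} is at most $8\mu^{-1/2}(\TG+(p+1)\TU)$.

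For NC, apply it to $z_i=W_i(u_i-b_i)$, with the same $v$ and $B=2w\lambda$. By \eqref{eq:bias} with $c=1$, the biases add at most $wN\TC$. With the same probability, the norm is then at most $wN(4\TG+5\TC)\le8\mu^{-1/2}(\TG+2\TC)$.
\end{proof}

\end{document}
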